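# How Small Can a Faithful Subset Be? Tight Limits for Langevin Data Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many training examples must be kept so that no test can distinguish the resulting model from one trained on all the data? Inane, Haghifam, Dziugaite and Mitliagkas proposed this requirement, *faithfulness*, as the goal of data selection, leaving open which subset sizes can meet it. We answer the question for Langevin training run to equilibrium, that is, for Gibbs and Bayesian posteriors. For logistic regression with bounded features in dimension $d$, **every** training set has a weighted subset of size $O(d^2/\varepsilon^2)$ whose posterior is within total variation $\varepsilon$ of the full posterior. The size is independent of the number $n$ of examples, and we prove that it is optimal in both $d$ and $\varepsilon$. The upper bound follows from a dimension-free theorem for convex losses with slowly varying curvature. For kernel models with eigenvalue decay $j^{-a}$, it gives the sharp size $\min\{n,n^{2/a}\}$. Without weights, the optimal size under bounded leverage is of order $d\sqrt n/\varepsilon$. Convexity alone is not enough: it can force a size exponential in $d$.

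## 1 Introduction

A subset can stand in for a training set only if the models it produces behave like those produced by the full set. Average accuracy is a weak test of this, since it can hide changes on rare subpopulations or in predictive uncertainty. Inane et al. (2026) therefore ask for a *faithful* subset, which induces nearly the same distribution over trained parameters. They model training by the Unadjusted Langevin Algorithm (ULA), bound the divergence by a gradient discrepancy $G_T$, and reduce $G_T$ by local search. From a random start, their guarantee is that of a random subset. It does not say whether small faithful subsets exist.

The same question is central to *Bayesian coresets* (Huggins et al., 2016; Campbell and Broderick, 2019). Approximating the logistic loss uniformly can require $\Omega(n/\log n)$ examples (Munteanu et al., 2018), but approximating the posterior can be much easier. Chen et al. (2022) and Naik et al. (2022) obtain sizes logarithmic in $n$ under exponential-family or strong log-concavity assumptions. Campbell (2024) proves general divergence bounds and applies them asymptotically, showing in particular that importance sampling fails. Manousakas et al. (2020) show that fewer than $d$ examples can be insufficient. To our knowledge, no worst-case bound polynomial in $d$ and independent of $n$ was known for logistic regression, and the correct dependence on $d$ was not known.

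We now fix the setting. Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be the losses of the examples, with the inverse temperature absorbed into them. Let $f_0$ be a $C^2$ regularizer with $\nabla^2f_0\succeq\lambda I$, where $\lambda>0$. For $w\in[0,\infty)^n$, put
$$F_w=f_0+\sum_{i=1}^n w_if_i,\qquad Q_w(d\theta)\propto e^{-F_w(\theta)}d\theta .$$
Write $F$ and $Q$ when all weights equal one. The *size* of $w$ is its number of nonzero entries. An *unweighted* subset $I$ of size $m$ corresponds to $w=\frac nm\mathbf 1_I$. We call $w$ **$\varepsilon$-faithful** if $\mathrm{TV}(Q,Q_w)\le\varepsilon$. Equivalently, the expectation of every $[0,1]$-valued query of the model changes by at most $\varepsilon$.

For smooth, strongly convex $F_w$, the law of ULA approaches $Q_w$ in total variation as the horizon grows and then the step size shrinks (Durmus and Moulines, 2017). For such losses, our upper and lower bounds therefore apply to ULA in this limit.

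We ask two questions. **(1)** How small can a faithful subset be? **(2)** How much of this saving survives without weights?

### CONTRIBUTIONS

- **A limit on faithfulness.** Logistic regression can require $\Omega(d^2/\varepsilon^2)$ examples, whatever the weights and the selection method (Theorem 2.1). General convex losses can require $e^{\Omega(d)}$ examples, and nonconvex losses $\Omega(n)$ (Proposition 2.2).

- **Faithful subsets that attain the limit.** We bound the size in terms of the *square of the effective dimension* (Theorem 3.3). The data are arbitrary, and the posterior need not be close to Gaussian. This gives the optimal size for logistic regression and a sharp scaling law for kernel models.

- **The price of equal weights.** Under bounded leverage, the best unweighted subset of size $m$ has error of order $d\sqrt n/m$ in the worst case (Theorem 4.1).

## 2 Limits of Faithful Subset Selection

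By *logistic regression* we mean the losses $f_i(\theta)=\log(1+e^{t_i})-y_it_i$, where $t_i=\langle x_i,\theta\rangle+b_i$, the label is $y_i\in\{0,1\}$, and $b_i$ is a known offset.

**Theorem 2.1.** *For every integer $p\ge1$ there are $c_p>0$ and $d_p$ with the following property. For every $d\ge d_p$ there is a logistic regression problem in $\mathbb R^d$, with $\|x_i\|=1$ and $f_0=\|\theta\|^2/2$, such that for all $1\le m\le d^p$, every $w$ of size at most $m$ satisfies*
$$\mathrm{TV}(Q,Q_w)\ge c_p\min\{1,\ d/\sqrt m\}.$$

The proof is in Appendix B. The theorem has three consequences.

**Faithfulness costs more than fitting.** By Carathéodory's theorem, $d$ weighted examples reproduce the minimizer of $F$ exactly. Reproducing the distribution takes order $d^2$ examples.

**Optimized weights cannot improve the rate.** For fixed $d$, one can match many Taylor coefficients and make the error fall rapidly with $m$. Theorem 2.1 shows that, at every polynomial size, the worst-case error falls only as $m^{-1/2}$.

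**Tightness.** Combined with Corollary 3.4, the theorem shows that the optimal size is $\Theta(d^2/\varepsilon^2)$ whenever $\varepsilon$ lies between an inverse polynomial in $d$ and a sufficiently small constant.

A positive result needs both convexity and some control of curvature.

**Proposition 2.2.** *Let $f_0=\|\theta\|^2/2$.*

*(a) For $d\ge8$, there are squared hinge losses for which every $\frac12$-faithful $w$ has size greater than $e^{d/8}/2$.*

*(b) For $d=1$ and every $n$, there are smooth nonconvex losses for which every $\frac12$-faithful $w$ has size greater than $n/4$.*

*Proof overview of Theorem 2.1.* We spread many weakly informative examples over the sphere, so that $Q$ is almost rotation invariant. To reproduce the radius at which $Q$ concentrates, a subset must carry total curvature of order $d$. It places this curvature on only $m$ directions. Weights can cancel the resulting asymmetry in low degrees, but not in a degree $k$ with $d^{k/2}\gg m$. Hypercontractivity then shows that an asymmetry of size $d/\sqrt m$ is present on a constant fraction of the posterior.

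## 3 Faithful Data Selection at the Optimal Size

### 3.1 From faithfulness to a preconditioned gradient discrepancy

The proxy $G_T$ measures gradient error in the Euclidean norm and accumulates it over time. At equilibrium it can be replaced by a quantity that involves neither the horizon nor a condition number. Write $\|v\|_M^2=v^\top Mv$.

**Proposition 3.1.** *If the losses are convex and $C^2$, then every $w\ge0$ satisfies*
$$\mathrm{TV}(Q,Q_w)^2\le\tfrac14J(w),\qquad J(w):=\mathbb E_{\theta\sim Q}\big\|\nabla F_w(\theta)-\nabla F(\theta)\big\|^2_{(\nabla^2F_w(\theta))^{-1}} .$$

As with $G_T$, the expectation is over the full-data model only.

### 3.2 Subset selection via balanced rounding

We use the following form of generalized self-concordance (Bach, 2010).

**Definition 3.2.** The losses are *regular* if each $f_i$ is convex and $C^2$, and there are seminorms $\|\cdot\|_i$ such that
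$$\nabla^2f_i(\theta')\preceq e^{\|\theta'-\theta\|_i}\,\nabla^2f_i(\theta)\qquad\text{for all }\theta,\theta'.$$
Let $\mu$ be the mean of $Q$, and define
$$g_i=\nabla f_i(\mu),\qquad H_i=\nabla^2f_i(\mu),\qquad H=\lambda I+\sum_{i=1}^nH_i,\qquad \kappa=\max_i\mathbb E_Q\,e^{6\|\theta-\mu\|_i}.$$
The *leverage* of example $i$ is $\tau_i=\operatorname{tr}(H^{-1}H_i)$. The *effective dimension* is $D=\sum_i\tau_i\le d$. The *gradient residual* at rank $k$ is
$$\Delta_k=\min_{\dim E\le k}\ \sum_{i=1}^n\min_{v\in E}\|g_i-v\|_{H^{-1}},$$
where $E$ ranges over linear subspaces. In particular, $\Delta_d=0$.

The parameter $\kappa$ measures how much the curvature of a single loss varies over the posterior. Quadratic losses have $\kappa=1$.

**Theorem 3.3 (Main theorem).** *There is an absolute constant $C$ such that, for all regular losses, all integers $k\ge0$ and all $\varepsilon\in(0,1)$, there is an $\varepsilon$-faithful $w$ of size at most*
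$$4k+6+C\kappa\,\frac{(D+\Delta_k)^2}{\varepsilon^2}.$$
*In particular, size $O(d+\kappa D^2/\varepsilon^2)$ suffices.*

Call a problem a *regular generalized linear model* if $f_i(\theta)=\varphi_i(\langle x_i,\theta\rangle)$ with $|\varphi_i'''|\le\varphi_i''$ and $\|x_i\|\le B$. This includes linear, logistic and Poisson regression, with arbitrary labels, offsets and temperature.

**Corollary 3.4.** *Every regular generalized linear model has $\kappa\le2e^{18B^2/\lambda}$. For bounded $B^2/\lambda$, it therefore has an $\varepsilon$-faithful $w$ of size $O(d^2/\varepsilon^2)$.*

The first bound in Theorem 3.3 does not involve $d$. It thus also applies to Gaussian process models and linearized networks, restricted to the span of the training features.

**Corollary 3.5 (A scaling law).** *Fix $a>1$. Consider regular generalized linear models with $B=\lambda=1$ such that $|\varphi_i'|$ and $\varphi_i''$ are at most $1$ at $\langle x_i,\mu\rangle$. Suppose that the $j$-th eigenvalue of $\sum_ix_ix_i^\top$ is at most $nj^{-a}$.*

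*Every such problem has an $\varepsilon$-faithful $w$ of size $O_a(\min\{n,\ n^{2/a}/\varepsilon^2\})$. For $\varepsilon<1/400$ and large $n$, some such problem requires size $\Omega(\min\{n,n^{2/a}\})$.*

Thus a power-law spectrum guarantees sublinear faithful subsets exactly when $a>2$.

*Proof overview of Theorem 3.3.* Split each gradient into its value $g_i$ at $\mu$ and a remainder. The $g_i$ are too large to be sampled independently, so we preserve their sum exactly, or its projection onto $E$. The remainder has size about $\tau_i$ under the posterior. Sampling $m$ examples by leverage then leaves squared error $D^2/m$. A rounding lemma achieves both goals with nonnegative weights.

Two difficulties remain. The Hessian in $J(w)$ depends on the selected subset, and it can degenerate in the tails of $Q$. For the first, we draw two independent subsets and measure the error of each using the curvature of the other. For the second, a matrix harmonic-mean inequality reduces the inverse Hessian to scalar moments of single examples. No union bound is taken, so no logarithm appears.

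**Relation to prior work.** Proposition 3.1 is an application of the Brascamp–Lieb inequality. Related Fisher-information bounds appear in Guillin et al. (2009) and Huggins et al. (2018). Sampling under exact linear constraints goes back to Deville and Tillé (2004), and our rounding lemma is a version of the sub-isotropic rounding of Bansal and Garg (2017) and Bansal (2019). Centering gradients is the control-variate idea of Baker et al. (2019), and leverage sampling is familiar from Spielman and Srivastava (2011). The new step is the nonasymptotic bound on $J(w)$ in Lemmas C.2 and C.3.

## 4 Faithful Data Selection without Weights

Inane et al. (2026) train on an ordinary subset. In that setting the influence of single examples must be limited. An example that alone determines a coordinate is either dropped or counted $n/m$ times, and both choices change the posterior. We say that a problem has *$\rho$-bounded leverage*, with $\rho\ge1$, if
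$$\max\{\tau_i,\ \|g_i\|_{H^{-1}}^2\}\le\rho d/n\qquad\text{for all }i.$$

**Theorem 4.1.** *There are absolute constants $C,c>0$ such that the following hold.*

*(i) Let $2\le m\le n$ be even integers. For regular losses with $\rho$-bounded leverage, some unweighted subset of size exactly $m$ satisfies*
$$\mathrm{TV}(Q,Q_w)\le C\sqrt{\kappa\rho}\;\frac{d\sqrt n}{m}.$$

*(ii) Suppose that $2d$ divides $n$ and $d\le m\le n/12$. There is a linear regression problem with $\kappa=1$ and $\rho=2$ for which every unweighted subset of size $m$ satisfies*
$$\mathrm{TV}(Q,Q_w)\ge c\min\Big\{1,\frac{d\sqrt n}{m}\Big\}.$$

The proof is in Appendix D. For bounded $\kappa$ and $\rho$, a vanishing fraction of the data is therefore faithful as soon as $n\gg d^2$. Uniform sampling does not achieve this even for a scalar mean: its error is of order $m^{-1/2}$, while the posterior has width $n^{-1/2}$.

## 5 Discussion and Limitations

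Faithfulness is attainable for a broad family of convex models, and selection then gives a large advantage over uniform sampling. With weights, the required size is quadratic in the dimension and independent of $n$. Without weights, it grows as $\sqrt n$.

Our results concern the equilibrium law. They do not cover short training runs, SGD or Adam, and Proposition 2.2 rules out an extension to all nonconvex losses. The selection rule uses the full posterior mean, and we make no claim about its running time. The bound on $\kappa$ in Corollary 3.4 is exponential in $B^2/\lambda$, although $\kappa$ itself can be much smaller when the posterior is concentrated. It remains open whether size nearly linear in $D$ suffices when only the predictive distribution at each single test point must be preserved.

## A Notation and standard facts

The letters $c,C$ denote positive constants that may change between lines. They are absolute, except in Appendix B.1, where they may depend on $p$. We write $\gamma_\sigma=\mathcal N(0,\sigma^2I)$ and $\|\cdot\|_F$ for the Frobenius norm. We use the following results.

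**(F1)** If $P\propto e^{-V}$ with $V\in C^2$ and $\nabla^2V\succ0$, then $\operatorname{Var}_P\phi\le\mathbb E_P\|\nabla\phi\|^2_{(\nabla^2V)^{-1}}$ for every $\phi\in C^1\cap L^2(P)$ (Brascamp and Lieb, 1976).

**(F2)** If moreover $\nabla^2V\succeq\lambda I$, then $\mathbb E_P\,e^{\langle v,\theta-\mathbb E\theta\rangle}\le e^{\|v\|^2/(2\lambda)}$ (Bakry et al., 2014, Chapter 5).

**(F3)** A linear functional $Y$ of a log-concave random vector satisfies $(\mathbb EY^4)^{1/2}\le C\,\mathbb EY^2$ (Borell, 1974).

**(F4)** A polynomial $W$ of degree $j$ in Gaussian variables satisfies $\|W\|_{L^4}\le3^{j/2}\|W\|_{L^2}$. This is Gaussian hypercontractivity.

**(F5)** Centered Gaussians with precision matrices $P,P'$ have total variation distance at least $\frac1{100}\min\{1,\|P^{-1/2}(P'-P)P^{-1/2}\|_F\}$ (Devroye et al., 2018).

## B Proofs of the lower bounds

### B.1 Proof of Theorem 2.1

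**The data.** Take unit vectors $x_1,x_2,\dots$ whose empirical measures converge weakly to the uniform law on the sphere. For a large $n$, give each of the first $n$ vectors label $0$ and offset $\log(d/n)$. Then
$$f_i(\theta)=\log\big(1+\tfrac dn e^{\langle x_i,\theta\rangle}\big).$$
Let $Z$ be one coordinate of a uniform unit vector, and let $\Psi(r)=\mathbb Ee^{rZ}$. As $n\to\infty$, we have $\sum_{i=1}^nf_i(\theta)\to d\,\Psi(\|\theta\|)$ pointwise. Since the losses are nonnegative, dominated convergence shows that $Q$ converges in total variation to the rotation-invariant law
$$Q_\infty\propto\exp\big(-\|\theta\|^2/2-d\,\Psi(\|\theta\|)\big).$$
We prove the bound with $Q_\infty$ in place of $Q$, for all sufficiently large $n$ and with a constant independent of $n$. Since $m\le d^p$, increasing $n$ then gives the theorem.

**Comparison with a Gaussian.** We have $\mathbb EZ^{2j}\le(2j-1)!!\,d^{-j}$, and hence $\Psi(r)\le e^{r^2/(2d)}$. By Cauchy–Schwarz, $0\le d\,\Psi''(r)\le\sqrt3e^4$ for $0\le r\le2\sqrt d$. Also $\Psi'(0)=0$ and $\Psi'(r)=\mathbb E[Z\sinh(rZ)]\ge r/d$.

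Under $Q_\infty$, the radius has density proportional to $e^{-V}$, where
$$V(r)=r^2/2+d\,\Psi(r)-(d-1)\log r .$$
Its mode $r_0$ satisfies $d-1=r_0^2+r_0\,d\,\Psi'(r_0)$. Therefore
$$\sigma^2:=r_0^2/(d-1)\in[c,1/2].$$
The radius under $\gamma_\sigma$ also has mode $r_0$. Both radial potentials have second derivative at least $1$, so integration by parts gives
$$\mathbb E(\|\theta\|-r_0)^2\le1\quad\text{under both laws}.\tag{1}$$

Fix $t>0$ and let $d$ be large in terms of $t$. We have $V''\ge1$ everywhere and $V''\le C$ on $[r_0-t,r_0+t]$. The radial density of $Q_\infty$ is thus at least $e^{-Ct^2}/\sqrt{2\pi}$ on this interval. The radial density of $\gamma_\sigma$ is at most $C$, because its potential has second derivative at most $C$ on $[r_0,\infty)$. Since both laws are rotation invariant, there is $c(t)>0$ with
$$Q_\infty\ge c(t)\,\gamma_\sigma\quad\text{on the shell }\{|\,\|\theta\|-r_0|\le t\}.\tag{2}$$

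Now fix $w$ of size at most $m$. Put $a_i=w_id/n$, $A=\sum_ia_i$, and
$$U_w=\sum_iw_if_i,\qquad U(\theta)=\sum_ia_ie^{\langle x_i,\theta\rangle}.$$
The inequalities $0\le s-\log(1+s)\le s^2/2$ for $s\geq0$ give
$$0\le U_w\le U,\qquad \mathbb E_{\gamma_\sigma}|U-U_w|\le2Ad/n.\tag{3}$$

**Case 1: $A\le d/100$.** Jensen's inequality gives $\mathbb E_{\gamma_1}e^{-U_w}\ge e^{-2A}$, so $Q_w\le e^{d/50}\gamma_1$. A chi-square Chernoff bound gives $\gamma_1(\|\theta\|^2\le0.6d)\le e^{-d/20}$. This ball therefore has $Q_w$-probability tending to zero as $d$ grows. By (1) and $r_0^2\le d/2$, its $Q_\infty$-probability tends to one.

**Case 2: $A>d/100$.** Set $k=2p+2$, and define
$$T_j=\sum_ia_ix_i^{\otimes j},\qquad S_j=\|T_j\|^2=\sum_{i,l}a_ia_l\langle x_i,x_l\rangle^j.$$
Since $k$ is even and the $a_i$ are nonnegative,
$$S_k\ge\sum_ia_i^2\ge A^2/m,\qquad S_j\le S_k\quad(j\ge k).$$
For an orthogonal matrix $O$, let $T_j^O=\sum_ia_i(O^\top x_i)^{\otimes j}$. For Haar-distributed $O$ and large $d$,
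$$\mathbb E\langle T_k,T_k^O\rangle=A^2\,\mathbb EZ^k\le CA^2d^{-p-1}\le S_k/2 .$$
We can thus fix $O$ with $\|T_k-T_k^O\|^2\ge S_k$.

Let $W(\theta)=U(\theta)-U(O\theta)$, and take all $L^q$ norms under $\gamma_\sigma$. By the generating function of the Hermite polynomials, the degree-$j$ Hermite component $W_j$ of $W$ satisfies
$$\|W_j\|_{L^2}^2=e^{\sigma^2}\frac{\sigma^{2j}}{j!}\,\|T_j-T_j^O\|^2 .$$
Taking $j=k$ gives $\|W\|_{L^2}\ge c\sqrt{S_k}\ge cA/\sqrt m$. By (F4),
$$\|W\|_{L^4}\le k3^{k/2}\|W\|_{L^2}+2e^{\sigma^2/2}\sqrt{S_k}\sum_{j\ge k}\frac{(3\sigma^2)^{j/2}}{\sqrt{j!}}\le C\|W\|_{L^2}.$$
The Paley–Zygmund inequality now yields $\gamma_\sigma(|W|\ge\|W\|_{L^2}/2)\ge c_1$, where $c_1>0$ depends only on $p$.

By (3) and Markov's inequality, the probability that $|U-U_w|$ exceeds $\|W\|_{L^2}/8$ at $\theta$ or at $O\theta$ is at most $Cd\sqrt m/n$. This is below $c_1/4$ for large $n$, uniformly in $w$. Take $t=2/\sqrt{c_1}$, so that by (1) the complement of the shell has probability at most $c_1/4$. By (2), the set
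$$\mathcal E=\{\theta:\ |U_w(\theta)-U_w(O\theta)|\ge\eta\},\qquad \eta=c\min\{1,d/\sqrt m\}\le1,$$
satisfies $Q_\infty(\mathcal E)\ge c$.

Let $L=dQ_w/dQ_\infty$. Rotation invariance gives $\log L(\theta)-\log L(O\theta)=U_w(O\theta)-U_w(\theta)$. On $\mathcal E$, one of these two logarithms has absolute value at least $\eta/2$, and so
$$|L(\theta)-1|+|L(O\theta)-1|\ge\eta/4 .$$
Integrating against $Q_\infty$ gives $4\,\mathrm{TV}(Q_\infty,Q_w)\ge c\eta/4$. ∎

### B.2 Proof of Proposition 2.2

(a) Let $\{x_i\}$ be a $\frac13$-net of the unit sphere, and let $f_i=\beta(\langle x_i,\theta\rangle-1)_+^2$. The set on which all losses vanish contains the unit ball and lies in the ball of radius $18/17$. For large $\beta$, we thus have $Q(\|\theta\|\le1.1)\ge0.9$.

By the spherical cap bound, each loss is positive on at most a fraction $e^{-d/8}$ of the ball of radius $2$. If $w$ has size at most $e^{d/8}/2$, all its losses vanish on at least half of that ball. Comparing volumes gives $Q_w(\|\theta\|\le1.1)\le2e^2(0.55)^d<0.2$.

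(b) Take disjoint intervals $I_1,\dots,I_n$ of total $\gamma_1$-measure at most $1/8$. Choose smooth $f_i\le0$, supported in $I_i$, with $\int_{I_i}e^{-f_i}d\gamma_1=7$. Then $Q(I_i)\ge7/(8n)$. If $w$ has size at most $n/4$, the omitted intervals have $Q$-probability at least $21/32$. Their $Q_w$-probability is at most $1/8$, because $\mathbb E_{\gamma_1}e^{-\sum_iw_if_i}\ge1$. ∎

## C Proof of the main theorem

### C.1 Proof of Proposition 3.1

Let $\phi=\sqrt{dQ/dQ_w}$ and $b=\mathbb E_{Q_w}\phi$. Then $\mathbb E_{Q_w}\phi^2=1$ and $\nabla\phi=\frac12\phi\,(\nabla F_w-\nabla F)$. By (F1), $1-b^2\le J(w)/4$. By Cauchy–Schwarz,
$$\mathrm{TV}(Q,Q_w)=\tfrac12\mathbb E_{Q_w}\big[|\phi-1|(\phi+1)\big]\le\tfrac12\sqrt{(2-2b)(2+2b)}=\sqrt{1-b^2}.\qquad∎$$

### C.2 Rounding under exact constraints

A coordinate is *fractional* if it lies in $(0,1)$.

**Lemma C.1.** *Let $q\in[0,1]^n$ and $b_1,\dots,b_n\in\mathbb R^k$. There is a finitely supported random vector $X\in[0,1]^n$ that always has at most $2k$ fractional coordinates and always satisfies $\sum_iX_ib_i=\sum_iq_ib_i$, with*
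$$\mathbb EX=q,\qquad \operatorname{Cov}(X)\preceq2\operatorname{diag}\big(q_i(1-q_i)\big).$$

*Proof.* The vectors satisfying the two pointwise conditions form a compact set. The covariance matrices of laws on this set with mean $q$ therefore form a compact convex set $\mathcal S$. Write $\Lambda=2\operatorname{diag}(q_i(1-q_i))$. We first show that for every $M\succ0$, some $\Sigma\in\mathcal S$ has $\operatorname{tr}(M\Sigma)\le\operatorname{tr}(M\Lambda)$.

Start at $q$, and suppose that the current point has $s>2k$ fractional coordinates. On these coordinates, the matrix with entries $M_{ij}/\sqrt{M_{ii}M_{jj}}$ has trace $s$. At least $s/2>k$ of its eigenvalues are therefore at most $2$. By counting dimensions, there is $v\ne0$, supported on the fractional coordinates, with
$$\sum_iv_ib_i=0,\qquad v^\top Mv\le2\sum_iM_{ii}v_i^2 .$$
Move along $v$ or $-v$ until another coordinate reaches $0$ or $1$, choosing the two probabilities so that the step has mean zero. The process stops after at most $n$ steps, at a point $X$. Since martingale increments are orthogonal,
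$$\mathbb E\|X-q\|_M^2\le2\sum_iM_{ii}\operatorname{Var}(X_i)\le\operatorname{tr}(M\Lambda).$$

By compactness, the claim extends to all $M\succeq0$. The minimax theorem, applied to $\mathcal S$ and $\{M\succeq0:\operatorname{tr}M=1\}$, gives $\Sigma\in\mathcal S$ with $\Sigma\preceq\Lambda$. By Carathéodory's theorem, its law can be taken finitely supported. ∎

Covariance bounds will be used as follows. If $\operatorname{Cov}(Y)\preceq\operatorname{diag}(s_i)$ and the $y_i$ are vectors in a Euclidean space, then expanding in an orthonormal basis gives
$$\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)y_i\Big\|^2\le\sum_is_i\|y_i\|^2 .\tag{4}$$

### C.3 Controlling the inverse Hessian

Write $z=\theta-\mu$, $r_i=\|z\|_i$ and $u_i(\theta)=\nabla f_i(\theta)-g_i$. For $v\in[0,\infty)^n$, use the conventions $v_0=1$, $H_0=\lambda I$ and $r_0=0$, and define
$$H(v)=\sum_{j=0}^nv_jH_j,\qquad A_v(\theta)=\sum_{j=0}^nv_je^{-r_j}H_j .$$
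By regularity, $\nabla^2F_w(\theta)\succeq A_v(\theta)$ whenever $w\ge v$ coordinatewise.

**Lemma C.2.** *If $H(v)\succeq H/8$, then for every $y\in\mathbb R^d$ and every $i\in[n]$,*
$$\mathbb E_Q\|y\|^2_{A_v^{-1}}\le8\kappa\|y\|^2_{H^{-1}},\qquad \mathbb E_Q\|u_i\|^2_{A_v^{-1}}\le C\kappa\,\tau_i^2 .$$

*Proof.* Each block matrix $\begin{pmatrix}e^{-r_j}H_j&H_j\\H_j&e^{r_j}H_j\end{pmatrix}$ is positive semidefinite. Summing with weights $v_j$ and taking a Schur complement gives
$$A_v^{-1}\preceq\sum_{j=0}^ne^{r_j}M_j,\qquad M_j:=v_jH(v)^{-1}H_jH(v)^{-1}.\tag{5}$$
The matrices $M_j\succeq0$ do not depend on $\theta$, and $\sum_jM_j=H(v)^{-1}\preceq8H^{-1}$. Since $\mathbb E_Qe^{r_j}\le\kappa^{1/6}$ and $\kappa\ge1$, the first claim follows.

Apply (F1) to linear functions, and use (5) with $v=\mathbf 1$. This gives $\operatorname{Cov}_Q(\theta)\preceq\kappa^{1/6}H^{-1}$. Write $z^\top H_iz$ as a sum of squares of linear functionals. Then (F3) and Minkowski's inequality give
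$$\|z^\top H_iz\|_{L^2(Q)}\le C\operatorname{tr}\big(H_i\operatorname{Cov}_Q(\theta)\big)\le C\kappa^{1/6}\tau_i .$$
By Hölder's inequality with exponents $6,3,2$,
$$\mathbb E_Q\big[e^{r_j}\,e^{2r_i}\,z^\top H_iz\big]\le\kappa^{1/6}\kappa^{1/3}\cdot C\kappa^{1/6}\tau_i\le C\kappa\tau_i .\tag{6}$$

Next, $u_i=\bar H_iz$, where $\bar H_i=\int_0^1\nabla^2f_i(\mu+sz)\,ds$ satisfies $0\preceq\bar H_i\preceq e^{r_i}H_i$. Cauchy–Schwarz for the form $\bar H_i$ gives
$$u_iu_i^\top\preceq e^{2r_i}(z^\top H_iz)\,H_i .$$
Combining this with (5) and (6),
$$\mathbb E_Q\|u_i\|^2_{A_v^{-1}}\le C\kappa\tau_i\sum_j\operatorname{tr}(M_jH_i)\le8C\kappa\tau_i^2 .\qquad∎$$

### C.4 Two independent subsets

**Lemma C.3.** *Let $w',w''$ be independent, finitely supported random vectors in $[0,\infty)^n$, and let $w=w'+w''$. Assume that*
$$\mathbb Ew=\mathbf 1,\qquad H(\mathbb Ew'),\,H(\mathbb Ew'')\succeq H/4,\qquad \operatorname{Cov}(w'),\,\operatorname{Cov}(w'')\preceq\operatorname{diag}(s_i).$$
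*Put*
$$V=\sum_is_i\tau_i^2,\qquad G=\mathbb E\Big\|\sum_i(w_i-1)g_i\Big\|^2_{H^{-1}} .$$
*Then $\mathrm{TV}(Q,Q_w)^2\le C_0\kappa(V+G)$ with probability at least $1/2$, where $C_0$ is an absolute constant.*

*Proof.* Taking $C_0\ge512$, we may assume that $V\le1/512$. Let $\hat H_i=H^{-1/2}H_iH^{-1/2}$, so that $\|\hat H_i\|_F\le\tau_i$. By (4) and Markov's inequality,
$$\Pr\Big(\Big\|\sum_i(w_i'-\mathbb Ew_i')\hat H_i\Big\|_F>\frac18\Big)\le64V\le\frac18 .$$
The event $\Omega'=\{H(w')\succeq H/8\}$ therefore has probability at least $7/8$. The same holds for the corresponding event $\Omega''$.

Decompose $\nabla F_w-\nabla F=y+\xi'+\xi''$, where
$$y=\sum_i(w_i-1)g_i,\qquad \xi'=\sum_i(w_i'-\mathbb Ew_i')u_i,\qquad \xi''=\sum_i(w_i''-\mathbb Ew_i'')u_i .$$
Since $\nabla^2F_w$ dominates both $A_{w'}$ and $A_{w''}$,
$$J(w)\le3\,\mathbb E_Q\Big[\|y\|^2_{A_{w'}^{-1}}+\|\xi'\|^2_{A_{w''}^{-1}}+\|\xi''\|^2_{A_{w'}^{-1}}\Big].$$
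On $\Omega'$, Lemma C.2 bounds the $Q$-expectation of the first term by $8\kappa\|y\|^2_{H^{-1}}$.

For the second term, fix $w''$ in $\Omega''$. For each $\theta$, the norm $\|\cdot\|_{A_{w''}^{-1}}$ does not depend on $w'$. Independence, (4) and Lemma C.2 give
$$\mathbb E_{w'}\mathbb E_Q\|\xi'\|^2_{A_{w''}^{-1}}\le\sum_is_i\,\mathbb E_Q\|u_i\|^2_{A_{w''}^{-1}}\le C\kappa V .$$
The third term is symmetric. Hence $\mathbb E[J(w)\mathbf 1_{\Omega'\cap\Omega''}]\le C\kappa(V+G)$.

The event $\Omega'\cap\Omega''$ has probability at least $3/4$. By Markov's inequality, $J(w)\le4C\kappa(V+G)$ with probability at least $1/2$. Proposition 3.1 completes the proof. ∎

### C.5 Proof of Theorem 3.3

Let $E$ attain $\Delta_k$. Let $\pi_i$ be the projection of $g_i$ onto $E$ in the $H^{-1}$ inner product, and let $\delta_i=\|g_i-\pi_i\|_{H^{-1}}$. Set
$$\Gamma=D+\Delta_k,\qquad M=\frac{3C_0\kappa\Gamma}{\varepsilon^2},\qquad q_i=\min\Big\{1,\ M(\tau_i+\delta_i)+\frac1n\Big\}.$$
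Apply Lemma C.1 to the vectors $b_i=(1,\pi_i)$, which lie in a space of dimension at most $k+1$. Draw two independent copies $X',X''$, and put
$$w_i'=\frac{X_i'}{2q_i},\qquad w_i''=\frac{X_i''}{2q_i}.$$

*Size.* Each copy has coordinate sum $\sum_iq_i\le M\Gamma+1$ and at most $2k+2$ fractional coordinates. So $w=w'+w''$ always has size at most $2M\Gamma+4k+6$.

*Faithfulness.* We have $\mathbb Ew'=\mathbb Ew''=\frac12\mathbf 1$, so Lemma C.3 applies with $s_i=(1-q_i)/(2q_i)$. The constraints give $\sum_i(w_i-1)\pi_i=0$. By (4) and independence, $G\le2\sum_is_i\delta_i^2$.

If $\Gamma=0$, then $V=G=0$. Otherwise $s_i(\tau_i+\delta_i)\le1/M$ for every $i$, so $V+G\le3\Gamma/M$. In both cases $C_0\kappa(V+G)\le\varepsilon^2$. Thus $w$ is $\varepsilon$-faithful with probability at least $1/2$. ∎

### C.6 Proofs of the corollaries

*Corollary 3.4.* By Grönwall's inequality, $|\varphi_i'''|\le\varphi_i''$ implies $\varphi_i''(t')\le e^{|t'-t|}\varphi_i''(t)$. The losses are therefore regular with $\|z\|_i=|\langle x_i,z\rangle|$. Applying (F2) with $v=\pm6x_i$ bounds $\kappa$. Now take $k=d$ in Theorem 3.3. ∎

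*Corollary 3.5.* Since $H_i\preceq x_ix_i^\top$, we have $D\le\sum_j\min\{1,nj^{-a}\}=O_a(n^{1/a})$. Each $g_i$ is $x_i$ times a scalar in $[-1,1]$, and $H\succeq I$. Take $E$ to be the span of the top $k$ eigenvectors of $\sum_ix_ix_i^\top$. By Cauchy–Schwarz,
$$\Delta_k^2\le n\sum_{j>k}nj^{-a}=O_a(n^2k^{1-a}).$$
The choice $k=\lceil n^{2/a}\rceil$ gives size $O_a(n^{2/a}/\varepsilon^2)$, and size $n$ is always available.

For the lower bound, let $d=\lfloor n^{1/\max\{a,2\}}\rfloor\ge2$, $f_0=\|\theta\|^2/2$ and $\varphi_i(t)=t^2/2$. Use one feature $(e_j-e_l)/\sqrt d$ for each pair $j<l$, and pad with zero features to reach $n$ examples. Then $\mu=0$, and $\sum_ix_ix_i^\top$ is a projection of rank $d-1$. Since $d^a\le n$, the hypotheses hold.

The precision matrix $P$ of $Q$ satisfies $P\preceq2I$, and its off-diagonal entries equal $-1/d$. If $w$ has size at most $\frac12\binom d2$, at least $\binom d2$ off-diagonal entries of the precision matrix $P_w$ vanish. Hence $\|P_w-P\|_F\ge1/2$, and (F5) gives $\mathrm{TV}(Q,Q_w)\ge1/400$. ∎

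## D Proof of Theorem 4.1

### D.1 Upper bound

We may assume that $\rho d^2/n\le1/16$, since otherwise the bound is trivial for $C\ge4$. Note that $\sum_i\tau_i^2\le\rho d^2/n$.

*Splitting the data.* Pair up the examples. Independently for each pair, put a uniformly chosen member in $N_1$ and the other in $N_2$. Then
$$\mathbb E\Big\|\sum_{i\in N_1}\hat H_i-\frac12\sum_{i=1}^n\hat H_i\Big\|_F^2\le\frac12\sum_i\tau_i^2\le\frac1{16}.$$
Fix a split for which this norm is at most $1/4$. Then $H(\mathbf 1_{N_1})\succeq H/4$ and $H(\mathbf 1_{N_2})\succeq H/4$.

*Rounding each half.* On $N_1$, start from the constant vector $m/n$, whose sum is the integer $m/2$. Round it in three stages.

1. Apply Lemma C.1 with $b_i=(1,g_i)$. At most $2d+2$ coordinates remain fractional.
2. Apply it to the result with $b_i=1$. At most two coordinates remain fractional.
3. Since the sum is an integer, either none remains, or two remain and sum to one. In the latter case, round them without bias to $(1,0)$ or $(0,1)$.

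Each stage is unbiased. Its conditional covariance is at most $2\operatorname{diag}(x_i(1-x_i))$, where $x$ is its starting point. The result $X'$ is therefore the indicator of exactly $m/2$ elements of $N_1$, with mean $\frac mn\mathbf 1_{N_1}$ and covariance at most $6\frac mnI$.

Construct $X''$ independently on $N_2$, and put $w'=\frac nmX'$ and $w''=\frac nmX''$. Their sum is an unweighted subset of size $m$.

*The error.* Lemma C.3 applies with $s_i=6n/m$, so $V\le6\rho d^2/m$. The sum of the $g_i$ changes only in stages 2 and 3. These stages involve at most $2d+2$ and $2$ fractional coordinates in each half. By (4) and independence,
$$G\le2\cdot\frac{n^2}{m^2}\cdot\frac{2d+4}{2}\cdot\frac{\rho d}{n}\le\frac{6\rho nd^2}{m^2}.$$
Since $m\le n$, we get $V+G\le12\rho nd^2/m^2$. This proves (i). ∎

### D.2 Lower bound

Let $N=n/d$ and $k=m/d\ge1$, and take $f_0=\|\theta\|^2/2$. For each coordinate $j$, use $N$ examples with loss $(\theta_j-y)^2/2$ and labels $y\in\{\pm1\}$. Choose the labels in each group to sum to $2\lfloor(N+1)/(12k)\rfloor$. This is possible because $N$ is even, and the sum is positive because $N\ge12k$. Then
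$$Q=\mathcal N\Big(b\mathbf 1,\ \frac{I}{N+1}\Big)\qquad\text{with}\qquad\frac1{12k}\le b\le\frac1{6k}.$$
Moreover $\tau_i\le d/n$ and $\|g_i\|^2_{H^{-1}}\le(1+b)^2d/n\le2d/n$.

Consider an unweighted subset of size $m$. Suppose that it has $k_j$ examples in group $j$, with label sum $Y_j\in\mathbb Z$. Then $Q_w$ is Gaussian, and its mean has coordinates
$$\mu'_j=\frac{Y_j}{k_j+m/n}.$$
At least $d/2$ groups have $k_j\le2k$. In such a group, either $\mu'_j=0$ or $|\mu'_j|\ge1/(3k)\ge2b$. In both cases $|\mu'_j-b|\ge b$. Therefore
$$\delta^2:=(N+1)\|\mu'-b\mathbf 1\|^2\ge\frac{nd^2}{288\,m^2}.$$
The halfspace $\{\theta:\langle\theta-\mu',\mu'-b\mathbf 1\rangle\ge0\}$ has probability $1/2$ under $Q_w$ and $1-\Phi(\delta)$ under $Q$, where $\Phi$ is the standard normal distribution function. Hence
$$\mathrm{TV}(Q,Q_w)\ge\Phi(\delta)-\tfrac12\ge c\min\{1,\delta\},$$
which proves (ii). ∎
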